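\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}

\title{Finite-Time Forgetting of Terminal Conditions\\ in Ergodic Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ergodic stochastic control, the terminal condition is forgotten as the horizon tends to infinity. We show that it can be forgotten exactly after a finite time, even with non-degenerate noise and smooth data. In dimension $8$ we construct a smooth convex set $U$ of diffusion matrices, arbitrarily close to the identity, for which $\partial_tz=\max_{u\in U}\tr(uD^2z)$ has a non-constant, smooth, spatially periodic solution that vanishes identically from some time on. Thus backward uniqueness can fail for uniformly parabolic Bellman equations with constant coefficients. We then find the critical scale of this phenomenon. Consider a non-degenerate problem on a torus, with Lipschitz time-periodic data and a Lipschitz optimal ergodic feedback. Finite-time forgetting is impossible if a deviation of size $r$ from this feedback lowers the Hamiltonian by at least a multiple of $\exp(-K/r^2)$, with $K$ small. For a larger $K$ it occurs in dimension $12$, with a smooth strictly convex cost. Both examples carry over to weakly dissipative systems on $\R^d$.
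\end{abstract}

\section{Introduction}
Consider the controlled system
\begin{align}\label{dynamics}
dX_s=b(s,X_s,u_s)ds+\sigma(s,X_s,u_s)dB_s,\qquad X_t=x,
\end{align}
and the finite-horizon value function
\begin{align}\label{value}
V(t,x)=\sup_{u(\cdot)}E\left[\int_t^Tf(s,X_s,u_s)ds+g(X_T)\right],
\end{align}
where $b,\sigma,f$ are periodic in time and $\sigma$ is non-degenerate. Over a long horizon one expects
\begin{align}\label{expansion}
V(t,x)\approx\rho(T-t)+w(t,x)+\text{constant},
\end{align}
where $(w,\rho)$ solves the ergodic Hamilton-Jacobi-Bellman (HJB) equation and only the constant depends on $g$. Ma-Zhao \cite{MZ} study this equation for periodic, weakly dissipative systems with controlled diffusion. They explain its lack of a terminal condition by saying that $g$ is forgotten in the limit. This article asks whether the limit is needed: can (\ref{expansion}) become an identity after a finite time?

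The literature on (\ref{expansion}) deals with convergence and with upper bounds for the error, see e.g. Arisawa-Lions \cite{AL}, Hu-Madec-Richou \cite{HMR}, Cosso-Fuhrman-Pham \cite{CFP} and, for nonlinear Markov semigroups, Zhao-Zhao \cite{ZZ}. Our question concerns lower bounds. It is a backward uniqueness problem for the HJB equation.

Two classical lines of work bear on it. The first proves backward uniqueness when the leading coefficients are Lipschitz, see Lions-Malgrange \cite{LM}, Bardos-Tartar \cite{BT} and Ghidaglia \cite{Gh}. On a torus, this covers problems in which only the drift is controlled. For fully nonlinear elliptic equations, Armstrong-Silvestre \cite{AS} proved unique continuation when the operator is $C^{1,1}$ near the origin, and observed that Bellman operators fall outside their theorem. Space-like unique continuation for fully nonlinear parabolic equations, a different question from ours, is studied in \cite{SL}.

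The second line builds linear counterexamples with rough coefficients by passing the solution to ever higher frequencies. It goes back to Pli\'s \cite{Pl} and Miller \cite{Mi}; see also Krymskii-Logunov-Pagano \cite{KLP}. These examples choose the coefficients separately at each point $(t,x)$. Such an example can be hidden in a running payoff that depends on $(t,x)$, but this gives no information on an equation $\partial_tz=F(D^2z)$. There, points with the same Hessian must have the same time derivative, and for a control problem the resulting function $F$ must also be convex. We know of no earlier example of finite-time extinction for a uniformly parabolic equation of this form.

Our results are the following.

(1) \emph{Backward uniqueness fails for constant-coefficient Bellman equations.} In dimension $8$ there are smooth convex sets $U$ of matrices, arbitrarily close to the identity, such that
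\begin{align*}
\partial_tz=\max_{u\in U}\tr(uD^2z)
\end{align*}
has a smooth, spatially periodic, non-constant solution that becomes identically zero in finite time (Theorem \ref{sublinear}). This is a non-degenerate $G$-heat equation in the sense of Peng \cite{Pe}.

(2) \emph{The critical optimality margin is $\exp(-K/r^2)$.} Suppose that the state space is a torus, that the data are Lipschitz, and that the ergodic problem has a Lipschitz optimal feedback. If a deviation of size $r$ from this feedback loses at least a multiple of $\exp(-K/r^2)$ in the Hamiltonian, with $K$ small, then no terminal condition is forgotten in finite time (Theorem \ref{persistence}). For large $K$ this is false in dimension $12$, even when the control set is a ball and the cost is smooth, strictly convex and independent of $(t,x)$ (Theorems \ref{critical} and \ref{control}).

(3) \emph{Finite-time forgetting occurs under weak dissipativity.} Both examples give control problems on $\R^d$ with drift $-x$ and smooth time-periodic data in which (\ref{expansion}) is exact after half a period, for a suitable smooth terminal payoff (Theorem \ref{control}).

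We construct the solution first and the operator afterwards, as Nadirashvili-Vl\u{a}du\c{t} \cite{NV} did for singular solutions. Defining a nonlinearity through an embedding is also the strategy of Tao \cite{Ta} for wave systems. The new step is to place an infinite cascade of frequencies on one compact manifold, the suspension of a skew product of Furstenberg's type \cite{Fu}, and to embed that manifold by the direction of the Hessian. Small errors then become small smooth functions of the Hessian, and a convex term absorbs them. Theorem \ref{persistence} is proved by the Dirichlet quotient method of \cite{BT,Gh}.

Section \ref{prelim} fixes the setting, and Section \ref{positive} proves the positive result. Sections \ref{embedding} and \ref{auxiliary} construct the embedding and an approximate solution. Section \ref{HJB} constructs the two HJB equations, and Section \ref{connection} returns to the control problems.

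\section{Preliminaries}\label{prelim}
The state space is $\T^d=(\R/2\pi\Z)^d$ or $\R^d$. Controls are progressively measurable processes with values in a compact subset $U$ of a Euclidean space. We write $\Sym_d$ for the symmetric $d\times d$ matrices with the norm $|Z|=(\tr Z^2)^{1/2}$, and $\Sigma$ for its unit sphere. A prime on a matrix denotes transposition. We work in the setting of \cite{MZ}, with joint Lipschitz continuity as the regularity hypothesis.

\begin{assumption}\label{assume}
1) The mappings $b,\sigma,f$ are Lipschitz in $(t,x,u)$ and $\tau$-periodic in $t\in\R$.\\
2) There are constants $0<\underline\sigma\leq\overline\sigma$ with $\underline\sigma I\leq\sigma\sigma'\leq\overline\sigma I$.\\
3) If the state space is $\R^d$, then $2\langle x,b(t,x,u)\rangle\leq C-|x|^2/C$ for some $C>0$.
\end{assumption}

Put $a=\frac12\sigma\sigma'$ and
\begin{align*}
H(t,x,u,p,Z)=f(t,x,u)+b(t,x,u)\cdot p+\tr(a(t,x,u)Z).
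\end{align*}
The finite-horizon and ergodic HJB equations are
\begin{align}
\partial_tV+\max_{u\in U}H(t,x,u,DV,D^2V)&=0,\qquad V(T,\cdot)=g,\label{finiteHJB}\\
\partial_tw+\max_{u\in U}H(t,x,u,Dw,D^2w)&=\rho,\qquad w(t+\tau,\cdot)=w(t,\cdot).\label{ergodicHJB}
\end{align}
We use two standard facts on $\T^d$ under Assumption \ref{assume}. For continuous $g$, the function (\ref{value}) is a continuous viscosity solution of (\ref{finiteHJB}), see \cite{YZ}. By the Evans-Krylov theory, continuous viscosity solutions of these equations on an open time interval are classical and locally of class $C^{1+\alpha/2,2+\alpha}$, where $\alpha\in(0,1)$ depends only on $d,\underline\sigma,\overline\sigma$, see \cite{Kr,Wa}. These facts are needed only in Section \ref{positive}.

Fix a classical solution $(w,\rho)$ of (\ref{ergodicHJB}).

\begin{definition}
A terminal payoff $g$ is \emph{forgotten in finite time} if $g-w(T,\cdot)$ is not constant, but $V(t_0,\cdot)-w(t_0,\cdot)$ is constant for some $t_0<T$.
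\end{definition}

\begin{definition}
Let $\bar u(t,x)$ be a $U$-valued feedback, Lipschitz in $(t,x)$, and let $K>0$. We say that $\bar u$ satisfies the \emph{margin condition} $(M_K)$ if there is $c_0>0$ such that, for all $(t,x)$ and all $u\in U$ different from $\bar u(t,x)$,
\begin{align}\label{margin}
H(t,x,\bar u(t,x),Dw,D^2w)-H(t,x,u,Dw,D^2w)\geq c_0\exp\left(-\frac{K}{|u-\bar u(t,x)|^2}\right).
\end{align}
\end{definition}

\begin{remark}
The condition becomes weaker as $K$ grows. It holds for every $K>0$ if the left-hand side of (\ref{margin}) is bounded below by a positive multiple of a power of $|u-\bar u|$, or of $\exp(-C|u-\bar u|^{-\beta})$ with $0<\beta<2$.
\end{remark}

\section{Persistence of the terminal condition}\label{positive}
In this section we show that a very small margin already prevents finite-time forgetting.

\begin{theorem}\label{persistence}
Let Assumption \ref{assume} hold on $\T^d$, let $(w,\rho)$ solve (\ref{ergodicHJB}), and let $\bar u$ be a feedback that is Lipschitz in $(t,x)$. There is $K_0>0$, depending only on $d,\underline\sigma,\overline\sigma$ and the Lipschitz constants of $b,\sigma,\bar u$, such that if $\bar u$ satisfies $(M_{K_0})$, then no continuous terminal payoff is forgotten in finite time.
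\end{theorem}
\begin{proof}
Assume $(M_K)$ and suppose that $g$ is forgotten in finite time. Put
\begin{align*}
z(t,x)=V(T-t,x)-w(T-t,x)-\rho t.
\end{align*}
There is a first time $t_1>0$ at which $z(t,\cdot)$ is constant. After subtracting that constant, we have $z(t_1,\cdot)=0$ and $z(t,\cdot)\not\equiv0$ for $t<t_1$. All estimates below are for $t<t_1$ close to $t_1$. The constants $C_1,C_2$ depend only on the quantities in the statement, while $C$ may depend on everything except $t$. We use the norm and inner product of $L^2(\T^d)$.

\emph{Step 1. Linearization.} Let $\bar a,\bar b$ be the coefficients under $\bar u$, and let $m(u)\geq0$ be the left-hand side of (\ref{margin}), all taken at $(T-t,x)$. Subtracting the two HJB equations gives
\begin{gather*}
\partial_tz=\tr(\bar aD^2z)+\bar b\cdot Dz+e,\\
e=\max_{u\in U}\left\{\tr((a(u)-\bar a)D^2z)+(b(u)-\bar b)\cdot Dz-m(u)\right\}.
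\end{gather*}
Taking $u=\bar u$ shows that $e\geq0$. If $u$ attains the maximum and $r=|u-\bar u|$, then
\begin{align}\label{ebound}
0\leq e\leq C_1r(|Dz|+|D^2z|)-m(u).
\end{align}
Define
\begin{align*}
A=A(t)=1-\operatorname{div}(\bar aD\,\cdot\,),\qquad \En=\langle Az,z\rangle,\qquad L=-\tfrac12\log\En.
\end{align*}
Then $L(t)\to\infty$ as $t\uparrow t_1$. Since $z(t,\cdot)$ is bounded in $C^{2+\alpha}$, interpolation gives $\|z\|_{C^2}\leq C\|z\|^{\vartheta}\leq Ce^{-\vartheta L}$, where $\vartheta>0$ depends only on $d$ and $\alpha$. If $r>0$, then (\ref{margin}) and (\ref{ebound}) imply $c_0e^{-K/r^2}\leq Ce^{-\vartheta L}$. Hence in all cases $r^2\leq2K/(\vartheta L)$.

As $\bar a$ is Lipschitz, we have the elliptic estimate $\|z\|_{H^2}\leq C_1\|Az\|$. Therefore
\begin{align}\label{remainder}
\partial_tz=-Az+R,\qquad \|R\|^2\leq C\En+\frac{C_2K}{L}\|Az\|^2.
\end{align}
From now on $K=K_0:=1/(2C_2)$.

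\emph{Step 2. The Dirichlet quotient.} Let $N=\En/\|z\|^2\geq1$ and $P=\|Az\|^2/\En$. Then
\begin{align*}
\|(A-N)z\|^2=\langle(A-N)z,Az\rangle=(P-N)\En,
\end{align*}
so $P\geq N$. By (\ref{remainder}), $\|R\|^2/\En\leq C+P/(2L)$. Since $\bar a$ is Lipschitz in time, $\En$ is locally Lipschitz and $\dot\En=2\langle Az,\partial_tz\rangle+O(\En)$ almost everywhere. Thus
\begin{align}\label{Ldot}
|\dot L-P|\leq\frac{|\langle Az,R\rangle|}{\En}+C\leq\frac P4+\frac{\|R\|^2}{\En}+C\leq\frac P2+C.
\end{align}
In the same way, and using (\ref{Ldot}) in the last inequality,
\begin{align*}
\frac{d}{dt}\log N&\leq-2(P-N)+\frac{2\langle(A-N)z,R\rangle}{\En}+C\\
&\leq-(P-N)+\frac{P}{2L}+C\leq-(P-N)+\frac{\dot L}{L}+C.
\end{align*}
Integrating from a fixed $t_2<t_1$, we obtain
\begin{align*}
\log N(t)+\int_{t_2}^t(P-N)ds\leq\log L(t)+C.
\end{align*}
Both terms on the left are nonnegative. Hence $N\leq CL$, and (\ref{Ldot}) gives
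\begin{align*}
L(t)\leq C+\frac32\int_{t_2}^tPds\leq C+\frac32\log L(t)+C\int_{t_2}^tLds.
\end{align*}
Absorbing the logarithm and applying Gronwall's inequality, we find that $L$ is bounded on $[t_2,t_1)$. This is a contradiction.
\end{proof}

\section{Embedding results}\label{embedding}
In this section and the next, we fix
\begin{align*}
q\in\{1,2\},\qquad d=4q+4.
\end{align*}
Let $J$ be the block diagonal $d\times d$ matrix with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Then $e^{\theta J}=\cos\theta\,I+\sin\theta\,J$ is orthogonal.

For $y=(y_0,\dots,y_q)\in(\R^d)^{q+1}$ and $s\in\R$, put
\begin{align*}
(\Theta^sy)_j=\sum_{i=0}^j\binom ji s^{j-i}y_i,\qquad 0\leq j\leq q.
\end{align*}
The maps $\Theta^s$ form a one-parameter group, and $\Theta^1$ is an automorphism of $(\T^d)^{q+1}$. Define the compact manifold
\begin{align*}
\N=\left(\R\times(\T^d)^{q+1}\right)\big/\,(s+1,y)\sim(s,\Theta^1y),\qquad n:=\dim\N=(q+1)d+1.
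\end{align*}
The vector field $\partial_s$, taken at fixed $y$, is well-defined on $\N$. In the variables $\hat y=\Theta^sy$ the identification reads $(s+1,\hat y)\sim(s,\hat y)$. Hence the gradients $\nabla_j=\partial/\partial\hat y_j$, taken at fixed $s$, are also well-defined on $\N$, and their components commute.

We write $Y=(Y_1,\dots,Y_d)$ for $\nabla_q=\partial/\partial y_q$, and put $Y^2W=(Y_iY_jW)_{i,j}$ and $\Delta_YW=\tr Y^2W$. Translation of $y_q$ defines a free action $p\mapsto p+\xi$ of $\T^d$ on $\N$. We call its orbits \emph{fibres} and its quotient the \emph{base}. Consider the Fr\'echet space
\begin{align*}
\mathcal F=\{\varphi\in C^\infty(\N):\Delta_Y\varphi=-3\varphi\},
\end{align*}
and the set $\Lambda=\{v\in\Z^d:|v|^2=3\}$, which consists of the vectors $\pm e_i\pm e_j\pm e_l$ with distinct indices. If $v\in\Lambda$ and $\beta$ is a smooth complex function supported in a small chart of the base, then
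\begin{align}\label{mode}
\varphi=\operatorname{Re}(\beta e^{iv\cdot y_q})\in\mathcal F,\qquad Y^2\varphi=-\operatorname{Re}(\beta e^{iv\cdot y_q})\,v\otimes v.
\end{align}

Our aim is to find $\varphi\in\mathcal F$ such that the direction of $Y^2\varphi(p)$ determines $p$. We first give two elementary lemmas. For $\Lambda_0\subset\Lambda$, let $\rk\Lambda_0$ be the dimension of the span of $\{v\otimes v:v\in\Lambda_0\}$.

\begin{lemma}\label{ranks}
We have $\rk\Lambda=d(d+1)/2$. Let $\chi$ be a nonzero homomorphism from $\Z^d$ to $\R$ or to $\R/2\pi\Z$, and let $\Lambda_\chi=\{v\in\Lambda:\chi(v)\neq0\}$.\\
1) If $2\chi\neq0$, then $\rk\Lambda_\chi\geq d(d-1)/2$.\\
2) If $2\chi=0$, then $\rk\Lambda_\chi\geq(d-1)(d-2)/2$.
\end{lemma}
\begin{proof}
Signed averages of $v\otimes v$ over the eight vectors with support $\{i,j,l\}$ give $e_j\otimes e_l+e_l\otimes e_j$ and $e_i\otimes e_i+e_j\otimes e_j+e_l\otimes e_l$. As the indices vary, these matrices span $\Sym_d$, because $d\geq4$.

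For 1), we may assume that $\chi(2e_1)\neq0$. For each $v=e_j\pm e_l$ with $2\leq j<l$, one of $v+e_1$ and $v-e_1$ belongs to $\Lambda_\chi$. Deleting the first row and column of its tensor square leaves $v\otimes v$, and these matrices span $\Sym_{d-1}$.

For 2), there is a nonempty set $S$ of indices such that $v\in\Lambda_\chi$ exactly when the support of $v$ meets $S$ in an odd number of points. A pair $\{j,l\}$ lies in such a support unless $S=\{j,l\}$, or the complement of $S$ is a single point of $\{j,l\}$. This excludes at most $d-1$ pairs. For every other pair, the span contains $e_j\otimes e_l+e_l\otimes e_j$.
\end{proof}

The next lemma is the dimension count behind Whitney's embedding theorem.

\begin{lemma}\label{generic}
Let $\mathcal P$ be a second countable manifold of dimension $k$, and let $L_\omega:\mathcal F\to\Sym_d$, $\omega\in\mathcal P$, be linear maps. Assume that $L_\omega\varphi$ is continuous in $(\omega,\varphi)$ and smooth in $\omega$. Then, for all $\varphi$ outside a meagre subset of $\mathcal F$, we have $L_\omega\varphi\neq0$ whenever $\rk L_\omega>k$.
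\end{lemma}
\begin{proof}
If $\rk L_{\omega_0}>k$, there are a subspace $\mathcal G\subset\mathcal F$ of dimension $k+1$ and a linear map $\Pi:\Sym_d\to\R^{k+1}$ such that $\Pi L_\omega|_{\mathcal G}$ is invertible for $\omega$ near $\omega_0$. The set $\{\rk L_\omega>k\}$ is covered by countably many compact sets $\mathcal K$, each contained in such a neighbourhood.

The set $\mathcal Z$ of all $\varphi$ with $L_\omega\varphi=0$ for some $\omega\in\mathcal K$ is closed. For fixed $\varphi$, the set $\{\varphi_1\in\mathcal G:\varphi+\varphi_1\in\mathcal Z\}$ lies in the image of the smooth map $\omega\mapsto-(\Pi L_\omega|_{\mathcal G})^{-1}\Pi L_\omega\varphi$. This image has measure zero in $\mathcal G$. Hence $\mathcal Z$ has empty interior.
\end{proof}

\begin{lemma}\label{profile}
There is $\varphi\in\mathcal F$ such that $Q=Y^2\varphi$ has the following properties.\\
1) If $Q(\tilde p)=\lambda Q(p)$ with $\lambda>0$, then $\tilde p=p$ and $\lambda=1$. In particular, $Q$ never vanishes.\\
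2) If $\zeta\in T_p\N$ and $\lambda,\mu\in\R$ satisfy $\zeta Q+\lambda Q(p)+\mu[J,Q(p)]=0$, then $\zeta=0$ and $\lambda=\mu=0$.\\
Here $\zeta Q$ is the derivative of $Q$ along $\zeta$, and $[J,Q]=JQ-QJ$.
\end{lemma}
\begin{proof}
We apply Lemma \ref{generic} to six families and conclude by Baire's theorem. The required inequalities are
\begin{align*}
\begin{array}{llcc}
&&q=1&q=2\\
\text{(a)}&2n+1<d(d+1)/2&35<36&75<78\\
\text{(b)}&n+d<d(d-1)/2&25<28&49<66\\
\text{(c)}&n<(d-1)(d-2)/2\quad&17<21&37<55\\
\text{(d)}&n<d(d+2)/4&17<20&37<42.
\end{array}
\end{align*}

\emph{Step 1.} Consider $L\varphi=Y^2\varphi(\tilde p)-\lambda Y^2\varphi(p)$. The parameters $(p,\tilde p,\lambda)$ form a manifold of dimension $2n+1$.

If $p$ and $\tilde p$ lie in different fibres, take $\beta$ in (\ref{mode}) to vanish on the fibre of $p$. This shows that the range of $L$ contains every $v\otimes v$, so $L$ is onto. If $\tilde p=p+\xi$, then (\ref{mode}) gives
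\begin{align*}
L\varphi=-\operatorname{Re}\left(\beta e^{iv\cdot y_q}(e^{iv\cdot\xi}-\lambda)\right)v\otimes v.
\end{align*}
Thus $L$ is also onto when $\lambda\neq1$. These cases are covered by (a).

There remains the case $\lambda=1$, $\xi\neq0$. Here $\rk L\geq\rk\Lambda_\chi$, where $\chi(v)=v\cdot\xi$ modulo $2\pi$. The pairs $(p,\xi)$ with $2\xi\neq0$ form a manifold of dimension $n+d$, and those with $2\xi=0$ form one of dimension $n$. By Lemma \ref{ranks}, they are covered by (b) and (c), respectively.

\emph{Step 2.} Consider $L\varphi=\zeta Y^2\varphi+\lambda Y^2\varphi(p)+\mu[J,Y^2\varphi(p)]$. We may restrict $(p,\zeta,\lambda,\mu)$ to a unit sphere bundle of $T\N\oplus\R^2$, which has dimension $2n+1$.

If $\zeta$ is not tangent to the fibre, choose $\beta$ with $\beta=0$ and $(\zeta\beta)e^{iv\cdot y_q}=1$ at $p$. Then $L\varphi=-v\otimes v$, so $L$ is onto. If $\zeta=\xi\cdot Y$ with $\xi\in\R^d$, choose $\beta e^{iv\cdot y_q}$ equal to $-1$, and then to $i$, at $p$. The range of $L$ then contains
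\begin{align*}
\lambda\,v\otimes v+\mu[J,v\otimes v]\qquad\text{and}\qquad(v\cdot\xi)\,v\otimes v.
\end{align*}
The map $[J,\cdot]$ is skew-adjoint on $\Sym_d$, so $L$ is onto when $\lambda\neq0$. These cases are covered by (a).

If $\lambda=0$ and $\xi\neq0$, we normalize $|\xi|=1$. The parameters $(p,\xi,\mu)$ then have dimension $n+d$, and we use Lemma \ref{ranks} with $\chi(v)=v\cdot\xi\in\R$, together with (b).

Finally, if $\lambda=0$ and $\xi=0$, we take $\mu=1$, and the only parameter is $p$. The kernel of $[J,\cdot]$ in $\Sym_d$ is the space of Hermitian forms on $\mathbb C^{d/2}$, of dimension $d^2/4$. Hence $\rk L=d(d+2)/4$, and (d) applies.
\end{proof}

We fix this $\varphi$ and $Q$ from now on. They are used through the following consequence.

\begin{lemma}\label{extension}
Let $Z(p,\theta,\omega)\in\Sym_d$ and $e(p,\theta,\omega)\in\R$ be smooth near $\N\times\{0\}\times\{0\}$ in $\N\times\R\times\R^k$, and suppose that
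\begin{align*}
Z(p,\theta,0)=e^{q\theta J}Q(p)e^{-q\theta J}.
\end{align*}
Then there is $\tilde e\in C^\infty(\Sigma\times\R^k)$ such that, for all $p\in\N$ and all sufficiently small $(\theta,\omega)$,
\begin{align*}
e(p,\theta,\omega)=\tilde e\left(\frac{Z(p,\theta,\omega)}{|Z(p,\theta,\omega)|},\omega\right).
\end{align*}
\end{lemma}
\begin{proof}
Consider the map $(p,\theta,\omega)\mapsto(Z/|Z|,\omega)$. By Lemma \ref{profile} 1), it is injective on the compact set $\N\times\{0\}\times\{0\}$. At a point of this set, a vector $(\zeta,\dot\theta,\dot\omega)$ in the kernel of the differential satisfies $\dot\omega=0$ and $\zeta Q+q\dot\theta[J,Q]\in\R Q$. By Lemma \ref{profile} 2), it is zero.

Hence the map embeds a neighbourhood of that compact set into $\Sigma\times\R^k$. Multiply $e$ by a cutoff supported in this neighbourhood and equal to $1$ on a smaller one. The result is a compactly supported smooth function on an embedded submanifold, so it has a smooth extension.
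\end{proof}

\section{The auxiliary function}\label{auxiliary}
In this section we construct an approximate solution of $\partial_tz=\Delta z+\delta|D^2z|$ whose frequencies tend to infinity. The term $\delta|D^2z|$ will supply the convexity in Section \ref{HJB}. We first correct $\varphi$ for this term.

\begin{lemma}\label{corrector}
There is $\psi\in C^\infty(\N)$ with $\Delta_Y\psi+3\psi=-|Q|$.
\end{lemma}
\begin{proof}
The function $|Q|$ is smooth because $Q$ never vanishes. Its Fourier components
\begin{align*}
W_v(p)=\frac1{(2\pi)^d}\int_{\T^d}|Q(p+\xi)|e^{-iv\cdot\xi}d\xi,\qquad v\in\Z^d,
\end{align*}
decay faster than any power of $|v|$ in every $C^k(\N)$. They sum to $|Q|$ and satisfy $\Delta_YW_v=-|v|^2W_v$.

The coordinates of each $v\in\Lambda$ have an odd sum. Therefore translation by $(\pi,\dots,\pi)$ changes the sign of $\varphi$ and leaves $|Q|$ invariant. It follows that $W_v=0$ for $v\in\Lambda$, and we take $\psi=\sum_{v\notin\Lambda}W_v/(|v|^2-3)$.
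\end{proof}

For parameters $\theta,\delta,h$, define on $\N$
\begin{align*}
\Phi=\varphi+\delta\psi,\qquad\mathcal D=\sum_{j=0}^qh^{q-j}e^{j\theta J}\nabla_j,\qquad\Q(p,\theta,\delta,h)=(\mathcal D_i\mathcal D_l\Phi(p))_{i,l}\in\Sym_d.
\end{align*}
At $h=0$ we have
\begin{align}\label{hzero}
\Q(p,\theta,\delta,0)=e^{q\theta J}\,Y^2\Phi(p)\,e^{-q\theta J}.
\end{align}
In particular, $\Q\neq0$ when $\delta$ and $h$ are small. The trace and the norm are invariant under orthogonal conjugation. By Lemma \ref{corrector}, the smooth function $-3\Phi-\tr\Q-\delta|\Q|$ therefore equals $\delta(|Q|-|Q+\delta Y^2\psi|)$ at $h=0$. Taylor's formula gives smooth functions $R_1,R_2$ of $(p,\theta,\delta,h)$ such that, for small $\delta$ and $h$,
\begin{align}\label{taylor}
-3\Phi-\tr\Q-\delta|\Q|=\delta^2R_1+hR_2.
\end{align}

We now pass to the physical variables. Let $M\geq0$ be an integer. For $s>0$, put
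\begin{align*}
r=\sqrt{s^2+M^2},\qquad h=1/r,\qquad\theta=\arctan(M/s),
\end{align*}
so that $sI+MJ=re^{\theta J}$. For $x\in\T^d$, let $p(s,x)\in\N$ be the class of $(s,y)$, where $y_0=x$ and $y_j=(MJ')^jx$ for $j\geq1$. At this point $\hat y_j=(sI+MJ')^jx$. Hence, for every $W\in C^\infty(\N)$,
\begin{align}\label{chain}
D_x[W(p(s,x))]=\sum_{j=0}^q(sI+MJ)^j\nabla_jW=r^q\mathcal DW,\qquad\frac{\partial}{\partial s}[W(p(s,x))]=\partial_sW.
\end{align}

Given positive smooth functions $\delta(s),\gamma(s)$ and a number $s_0>0$, we define the auxiliary function by
\begin{align}\label{ansatz}
z(t,x)=\Gamma(s)\,(\varphi+\delta(s)\psi)(p(s,x)),\qquad\Gamma(s)=\exp\left(-\int_0^s\frac{d\tilde s}{\gamma(\tilde s)}\right),
\end{align}
where $s=s(t)$ solves $\dot s=3\gamma r^{2q}$, $s(0)=s_0$. We use two choices, with $M$ and $\kappa$ large constants:
\begin{align*}
\begin{array}{llllll}
\text{(I)}&q=1,\ M\geq1,&\delta=M^{-1/2},&\gamma=\delta^2,&\Gamma=e^{-Ms},&\dot s=3(s^2+M^2)/M;\\[2pt]
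\text{(II)}&q=2,\ M=0,&\delta=\kappa/s,&\gamma=1/s,&\Gamma=e^{-s^2/2},&\dot s=3s^3.
\end{array}
\end{align*}

\begin{lemma}\label{approx}
In both cases, $s(t)$ tends to infinity at a finite time $T_*$, and $T_*\to0$ as $s_0\to\infty$. The function $z$, extended by zero for $t\geq T_*$, belongs to $C^\infty([0,\infty)\times\T^d)$. For $t<T_*$, provided that $\delta$ and $h$ are small,
\begin{align}
D^2z&=\Gamma r^{2q}\Q\neq0,\label{hessian}\\
\partial_tz-\Delta z-\delta|D^2z|&=\frac{|D^2z|}{|\Q|}\left(\delta^2R_1+hR_2+3\gamma\,\partial_s\Phi+3\gamma\frac{d\delta}{ds}\psi\right).\label{residual}
\end{align}
Here $\partial_s\Phi=\partial_s\varphi+\delta\partial_s\psi$, and functions on $\N$ are evaluated at $p(s,x)$.
\end{lemma}
\begin{proof}
The first assertion follows from the equations for $s$. By (\ref{chain}) and the compactness of $\N$, every derivative of $z$ in $(t,x)$ is bounded by $\Gamma(s)$ times a polynomial in $s$. It therefore tends uniformly to zero as $t\uparrow T_*$, which proves the smoothness.

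Applying (\ref{chain}) twice gives (\ref{hessian}). Moreover,
\begin{align*}
\partial_tz=\Gamma r^{2q}\left(-3\Phi+3\gamma\,\partial_s\Phi+3\gamma\frac{d\delta}{ds}\psi\right),
\end{align*}
and (\ref{residual}) follows from (\ref{taylor}).
\end{proof}

\section{HJB equations with finite-time extinction}\label{HJB}
We now write the right-hand side of (\ref{residual}) as a function of $D^2z$. The direction of $D^2z$ determines the point of $\N$, but this point records $s$ only modulo $1$. In case (I) the missing information is carried by the angle $\theta$, which is also visible in the direction of $D^2z$. In case (II) it is carried by $|D^2z|$.

To check convexity we use polar coordinates. Let $\Psi(Z)=|Z|k(l,\nu)$, where $l=\log|Z|$ and $\nu=Z/|Z|$. In the orthogonal splitting $\Sym_d=\R\nu\oplus T_\nu\Sigma$,
\begin{align}\label{polar}
|Z|\,D^2\Psi(Z)=\begin{pmatrix}k_l+k_{ll}&(\nabla k_l)'\\ \nabla k_l&(k+k_l)\mathrm{Id}+\nabla^2k\end{pmatrix}.
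\end{align}
In this section $\nabla$ and $\nabla^2$ denote the gradient and the Hessian on $\Sigma$. If $\Psi$ is continuous on a ball centred at $0$ and (\ref{polar}) is nonnegative for $Z\neq0$, then $\Psi$ is convex on that ball, since segments avoiding $0$ are dense among all segments.

\begin{theorem}\label{sublinear}
For every $\varepsilon\in(0,1)$ there is a compact convex set $U\subset\{u\in\Sym_8:|u-I|\leq\varepsilon\}$, containing $I$ and having a smooth boundary of positive curvature, with the following property. For arbitrarily small $T_*>0$, the equation
\begin{align*}
\partial_tz=\max_{u\in U}\tr(uD^2z)
\end{align*}
has a solution $z\in C^\infty([0,\infty)\times\T^8)$ such that $z(t,\cdot)$ is non-constant for $t<T_*$ and identically zero for $t\geq T_*$.
\end{theorem}
\begin{proof}
We use choice (I). Then $\delta$ is constant in time and $h=\delta^2\sin\theta$. Substitute this value of $h$ into $\Q,R_1,R_2$, and put
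\begin{align*}
e(p,\theta,\delta)=\frac{R_1+\sin\theta\,R_2+3\partial_s\Phi}{|\Q|}.
\end{align*}
This is one fixed smooth function near $\N\times\{0\}\times\{0\}$, and the right-hand side of (\ref{residual}) equals $\delta^2|D^2z|\,e$. By (\ref{hzero}), Lemma \ref{extension} applies with $\omega=\delta$ and $Z=\Q(p,\theta,\delta,\delta^2\sin\theta)$. Let $\tilde e\in C^\infty(\Sigma\times\R)$ be the resulting function. Define $G(0)=0$ and
\begin{align*}
G(Z)=\tr Z+|Z|\,k(Z/|Z|),\qquad k(\nu)=\delta+\delta^2\tilde e(\nu,\delta).
\end{align*}

The functions $\tilde e(\cdot,\delta)$, $0\leq\delta\leq1$, are bounded in $C^2(\Sigma)$. We can therefore fix $M$ so large that $\delta=M^{-1/2}$ is small enough for Lemmas \ref{extension} and \ref{approx}, that $0<k\leq\varepsilon$, and that $k\,\mathrm{Id}+\nabla^2k$ is positive definite. By (\ref{polar}), the positively homogeneous function $G$ is convex. Hence $G(Z)=\max_{u\in U}\tr(uZ)$, where
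\begin{align*}
U=\{u\in\Sym_8:\tr(uZ)\leq G(Z)\text{ for all }Z\}.
\end{align*}
The bounds on $k$ give $I\in U\subset\{|u-I|\leq\varepsilon\}$. The support function $G$ is smooth away from $0$, and its Hessian is positive definite on the tangent spaces of $\Sigma$. So the boundary of $U$ is smooth and has positive curvature.

Finally, take $s_0$ so large that $\theta=\arctan(M/s)$ is small enough for Lemma \ref{extension} whenever $s\geq s_0$. By (\ref{hessian}), $D^2z/|D^2z|=\Q/|\Q|$. Thus (\ref{residual}) says exactly that $\partial_tz=G(D^2z)$ for $t<T_*$. For $t\geq T_*$ both sides vanish. Lemma \ref{approx} gives the remaining assertions.
\end{proof}

In Theorem \ref{sublinear}, all controls are equally good at $Z=0$. The next theorem shows that extinction survives when one control is strictly best, with a margin on the scale of Theorem \ref{persistence}.

\begin{theorem}\label{critical}
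There are constants $\varepsilon_1\in(0,1/2)$ and $K_1>0$, and a strictly convex $C^\infty$ function $c$ on $\{u\in\Sym_{12}:|u-I|\leq\varepsilon_1\}$, with
\begin{align}\label{costbound}
c(I)=0,\qquad c(u)\geq\exp\left(-\frac{K_1}{|u-I|^2}\right)\quad\text{for }u\neq I,
\end{align}
such that the following holds. For every $\varepsilon\in(0,\varepsilon_1]$ and for arbitrarily small $T_*>0$, the equation
\begin{align*}
\partial_tz=\max_{|u-I|\leq\varepsilon}\left\{\tr(uD^2z)-c(u)\right\}
\end{align*}
has a solution $z\in C^\infty([0,\infty)\times\T^{12})$ such that $z(t,\cdot)$ is non-constant for $t<T_*$ and identically zero for $t\geq T_*$.
\end{theorem}
\begin{proof}
We use choice (II), so that $\theta=0$, $h=\gamma=1/s$ and $d\delta/ds=-\delta h$.

\emph{Step 1. The operator near the origin.} The functions
\begin{align*}
e_1=\frac{R_1}{|\Q|},\qquad e_2=\frac{R_2+3\partial_s\Phi-3\delta h\psi}{|\Q|},\qquad e_3=\log|\Q|
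\end{align*}
of $(p,\theta,\delta,h)$ do not involve $\kappa$. Apply Lemma \ref{extension} to each of them, with $\omega=(\delta,h)$ and $Z=\Q$. For $\nu\in\Sigma$ and large $s$, put
\begin{align*}
\eta(s,\nu)=\frac\kappa s+\frac{\kappa^2}{s^2}\tilde e_1+\frac1s\tilde e_2,\qquad
\ell(s,\nu)=-\frac{s^2}2+4\log s+\tilde e_3,
\end{align*}
where each $\tilde e_i$ is evaluated at $(\nu,\kappa/s,1/s)$. If $s_0$ is large, then (\ref{hessian}) and (\ref{residual}) give, with $\nu=D^2z/|D^2z|$,
\begin{align}\label{along}
\log|D^2z|=\ell(s,\nu),\qquad\partial_tz=\Delta z+|D^2z|\,\eta(s,\nu).
\end{align}
We can write
\begin{align*}
\eta(s,\nu)=s^{-1}\eta_0(\nu)+s^{-2}\eta_1(\nu,1/s),\qquad\eta_0=\kappa+\tilde e_2(\cdot,0,0),
\end{align*}
with $\eta_1$ smooth on $\Sigma\times\R$. Fix $\kappa$ so large that $\eta_0\geq1$ and $\eta_0\mathrm{Id}+\nabla^2\eta_0\geq\mathrm{Id}$. All later constants may depend on $\kappa$.

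Since $\ell_s=-s+O(1/s)$, there is $s_1$ such that $\ell_s\leq-1$ for $s\geq s_1$. For all sufficiently negative $l$, the equation $\ell(s,\nu)=l$ therefore has a unique solution $s=s(l,\nu)>s_1$. It is smooth, and $s^2\sim2|l|$ uniformly in $\nu$ as $l\to-\infty$. For small $Z$, define
\begin{align*}
k(l,\nu)=\eta(s(l,\nu),\nu),\qquad\Psi(Z)=|Z|\,k(\log|Z|,Z/|Z|),\qquad\Psi(0)=0.
\end{align*}
For large $s_0$, (\ref{along}) becomes
\begin{align}\label{exact}
\partial_tz=\Delta z+\Psi(D^2z).
\end{align}

\emph{Step 2. Convexity.} The quantities $\ell_{ss},\nabla\ell,\nabla^2\ell$ are bounded, and $\nabla\ell_s=O(s^{-2})$. Implicit differentiation gives
\begin{gather*}
s_l=-s^{-1}(1+o(1)),\qquad|\nabla s|+|\nabla^2s|=O(s^{-1}),\qquad|s_{ll}|+|\nabla s_l|=O(s^{-3}).
\end{gather*}
By the chain rule,
\begin{gather*}
k=s^{-1}\eta_0+O(s^{-2}),\qquad\nabla k=O(s^{-1}),\qquad\nabla^2k=s^{-1}\nabla^2\eta_0+O(s^{-2}),\\
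k_l=s^{-3}\eta_0(1+o(1)),\qquad k_{ll}=O(s^{-5}),\qquad\nabla k_l=O(s^{-3}).
\end{gather*}
In (\ref{polar}), the radial entry is at least $(1-o(1))s^{-3}$, the tangential block is at least $(1-o(1))s^{-1}\mathrm{Id}$, and the mixed entries are $O(s^{-3})$. Consequently there is a closed ball $\mathcal B=\{|Z|\leq r_0\}$, $r_0<1$, such that on $\mathcal B\setminus\{0\}$
\begin{align}\label{Psi}
D^2\Psi(Z)\geq\frac{\mathrm{Id}}{2s^3|Z|},\qquad\Psi(Z)>0,\qquad\frac{\Psi(Z)}{|Z|}+|D\Psi(Z)|\leq\frac{C_3}{\sqrt{\log(1/|Z|)}}.
\end{align}
Thus $\Psi$ is $C^1$ and strictly convex on $\mathcal B$, with $D\Psi(0)=0$.

\emph{Step 3. The cost.} Define
\begin{align*}
c(I+P)=\max_{Z\in\mathcal B}\{\tr(PZ)-\Psi(Z)\}.
\end{align*}
Then $c\geq0$ and $c(I)=0$. For small $P$ the expression in braces is negative on $\partial\mathcal B$. So the maximum is attained at a unique interior point $Z(P)$, and $P=D\Psi(Z(P))$. We have $Z(P)\neq0$ for $P\neq0$, and $Z(P)\to0$ as $P\to0$. By the inverse function theorem, $c$ is smooth for small $P\neq0$, with $Dc=Z(P)$ and $D^2c=(D^2\Psi)^{-1}>0$. In particular, $c$ is strictly convex near $I$.

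To prove smoothness at $I$, say that a function on $\mathcal B\setminus\{0\}$ has order $j$ if, for each $i\geq0$, its derivatives of order $i$ are $O(|Z|^{j-i}s^{m_i})$ for some $m_i$. Every derivative of $s(l,\nu)$, and hence of $k$, grows at most polynomially in $s$. So $\Psi$ has order $1$. By the first bound in (\ref{Psi}), $(D^2\Psi)^{-1}$ also has order $1$. The operator $\partial_P=(D^2\Psi)^{-1}\partial_Z$ therefore preserves order $1$. Starting from $Dc=Z$, we see that every derivative of $c$ is $O(|Z|s^{m})$ for some $m$. This tends to zero as $P\to0$, because $s^2\sim2\log(1/|Z|)$. Hence $c$ is smooth at $I$.

For (\ref{costbound}), let $P\neq0$ be small and test the maximum with $Z=\exp(-4C_3^2/|P|^2)P/|P|$. By (\ref{Psi}), $\Psi(Z)\leq|P||Z|/2$, and so
\begin{align*}
c(I+P)\geq\frac{|P|}2\exp\left(-\frac{4C_3^2}{|P|^2}\right)\geq\exp\left(-\frac{4C_3^2+1}{|P|^2}\right).
\end{align*}
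We take $K_1=4C_3^2+1$, and choose $\varepsilon_1$ so that all of the above holds for $|P|\leq2\varepsilon_1$.

Finally, let $Z\in\mathcal B$ satisfy $|D\Psi(Z)|\leq\varepsilon$. By the definition of $c$ and the convexity of $\Psi$,
\begin{align*}
\max_{|u-I|\leq\varepsilon}\{\tr(uZ)-c(u)\}=\tr Z+\Psi(Z),
\end{align*}
with the maximum attained at $u=I+D\Psi(Z)$. For large $s_0$, this applies to every value of $D^2z$. The theorem now follows from (\ref{exact}) and Lemma \ref{approx}.
\end{proof}

\begin{remark}
Adding uncontrolled coordinates, on which $z$ does not depend, gives finite-time extinction without running cost in every dimension $d\geq8$, and with a cost satisfying (\ref{costbound}) in every dimension $d\geq12$.
\end{remark}

\section{Connection with ergodic control problems}\label{connection}
Fix $\tau>0$ and $T\in\R$. Let $(U,c,z,T_*)$ come either from Theorem \ref{sublinear}, with $d=8$ and $c=0$, or from Theorem \ref{critical}, with $d=12$ and $U=\{|u-I|\leq\varepsilon\}$. We choose $T_*<(1-e^{-\tau})/2$ and put
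\begin{align*}
\sigma(u)=\sqrt{2u},\qquad g=z(0,\cdot).
\end{align*}
Let $\beta$ be a smooth positive $\tau$-periodic function with $\beta(t)=e^{2(t-T)}$ on $[T-\tau/2,T]$.

\begin{theorem}\label{control}
Consider either of the following problems:\\
1) the state space is $\T^d$, $b=0$ and $f=-c(u)$;\\
2) the state space is $\R^d$, $b=-x$ and $f=-\beta(t)c(u)$.\\
Then Assumption \ref{assume} holds and $(w,\rho)=(0,0)$ solves (\ref{ergodicHJB}). The terminal payoff $g$ is smooth, bounded and non-constant, but
\begin{align*}
V(t,x)=0\qquad\text{for all }x\text{ and all }t\leq T-\tau/2.
\end{align*}
The value $V$ is unchanged if only Lipschitz feedback controls are allowed. For the data of Theorem \ref{critical}, the constant feedback $\bar u=I$ satisfies $(M_{K_1})$.
\end{theorem}
\begin{proof}
Assumption \ref{assume} is immediate. Since $\min_Uc=c(I)=0$, the pair $(0,0)$ solves (\ref{ergodicHJB}). The margin condition follows from (\ref{costbound}). In cases 1) and 2) respectively, put
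\begin{align*}
\Xi(t,x)=(T-t,x),\qquad\Xi(t,x)=\left(\tfrac12(1-e^{2(t-T)}),\,e^{t-T}x\right),
\end{align*}
and let $\hat V=z\circ\Xi$. By the choice of $T_*$, $\hat V$ vanishes for $t\leq T-\tau/2$, and it solves the HJB equation there.

In case 1), $\hat V$ clearly solves (\ref{finiteHJB}) for all $t\leq T$. In case 2), we have on $[T-\tau/2,T]$
\begin{align*}
\partial_t\hat V-x\cdot D\hat V=-\beta(t)\,(\partial_tz)\circ\Xi,\qquad D^2\hat V=\beta(t)\,(D^2z)\circ\Xi,
\end{align*}
so $\hat V$ again solves (\ref{finiteHJB}). Its spatial derivatives are bounded, and It\^o's formula gives $V\leq\hat V$.

For $j\geq1$ and $Z\in\Sym_d$, let $u_j(Z)$ maximize $\tr(uZ)-c(u)-|u-I|^2/j$ over the convex set $U$. By strong concavity, $u_j$ is Lipschitz in $Z$. The feedback $u_j((D^2z)\circ\Xi)$ is therefore continuous, and Lipschitz in $x$ uniformly in $t$. It attains the maximum of the Hamiltonian for $\hat V$ up to an error of at most $1/j$. By It\^o's formula, its payoff is at least $\hat V(t,x)-(T-t)/j$. Letting $j\to\infty$ shows that $V=\hat V$, and that Lipschitz feedbacks suffice.
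\end{proof}

Case 1) with the data of Theorem \ref{critical} satisfies every hypothesis of Theorem \ref{persistence} except the smallness of $K$. That hypothesis therefore cannot be removed.

\section*{Conclusions}
When the diffusion coefficient is controlled, a terminal condition can be lost completely in finite time, even for smooth, non-degenerate problems with constant coefficients. On the torus, the optimality margin $\exp(-K/r^2)$ around a Lipschitz ergodic feedback is critical: a small $K$ excludes finite-time forgetting in every dimension, while a large $K$ allows it in dimension $12$ and above. The control set of Theorem \ref{sublinear} and the cost of Theorem \ref{critical} are built for this purpose. Our results do not decide the question for a prescribed operator such as Pucci's, and they do not identify the lowest possible dimension or the critical value of $K$.

\end{document}
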